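# Lower error bounds and instability of second order conditions for discretized state constrained semilinear parabolic optimal control problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the dG(0)cG(1) discretization, on uniform time grids and quasi-uniform meshes, of semilinear parabolic control problems with a pointwise in time bound on a mean value of the state. Under a Slater condition and a weak second order sufficient condition, Ludovici, Neitzel and Wollner proved the order $k^{1/2}+h$, up to logarithms. They left open whether their second order condition survives time discretization, and whether the spatial error can be estimated separately. Two examples with smooth data on a disc answer both questions negatively. In the first, the multiplier is not unique. Every discrete local solution near the optimal control has error at least $c(k^{1/2}+h)$, so both exponents are sharp. No nearby semidiscrete local solution is isolated, and for fixed small $k$ the nearby discrete solutions fail to converge along a suitable sequence of meshes. In the second, the multiplier is unique but not strictly complementary, and on suitable meshes the spatial error is at least $ch^{2/3}$ for $h$ of order $k^{3/2}$. If the multiplier is both unique and strictly complementary, the separate estimate holds.

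## 1. Introduction

We ask how much accuracy second order conditions guarantee for the discretization of the problem

$$\text{Minimize } J(q,u)=\frac12\int_I\int_\Omega (u-u_d)^2\,dx\,dt+\frac\alpha2\int_I|q|^2\,dt, \tag{1a}$$

where $I=(0,T)$, $\Omega\subset\mathbb R^2$, and the state solves

$$\partial_tu-\Delta u+d(t,x,u)=q(t)\cdot g(x)\ \text{ in } I\times\Omega,\qquad u|_{\partial\Omega}=0,\qquad u(0)=u_0, \tag{1b}$$

with a monotone nonlinearity $d$. The control takes values in $\mathbb R^m$, and the constraints are

$$q_{\min}\le q(t)\le q_{\max}\ \text{ a.e. in } I,\qquad \int_\Omega u(t,x)\,\omega(x)\,dx\le0\quad\forall t\in\bar I. \tag{1c}$$

Such problems describe heating or cooling by finitely many actuators under a bound on an averaged temperature. We write $\bar q$, $\bar q_k$ and $\bar q_{kh}$ for local solutions of the continuous, the semidiscrete and the fully discrete problem. Here $k$ is the time step, $h$ is the mesh size, and we set $\ell_k=\log(T/k)+1$.

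For linear state equations, Meidner, Rannacher and Vexler [16] obtained the order $k^{1/2}+h$ up to logarithms. Constraints pointwise in space and time are treated in [6]. For (1), Ludovici, Neitzel and Wollner [14, Theorem 33] proved that suitable local solutions satisfy

$$\|\bar q-\bar q_{kh}\|^2_{L^2(I,\mathbb R^m)}\le C\big(k\ell_k^{1/2}+h^2\ell_k\big). \tag{2}$$

They assume a linearized Slater condition and the weak second order sufficient condition (SSC) of [4, 7]. See [5] for recent work on conditions of this type.

For convex problems [16], and for control constrained problems under a strong SSC [19], the temporal and spatial errors can be estimated separately. The corresponding spatial estimate for (1) would be

$$\|\bar q_k-\bar q_{kh}\|^2_{L^2(I,\mathbb R^m)}\le Ch^2\ell_k. \tag{3}$$

It follows if the semidiscrete problems have quadratic growth uniformly in $k$. The introduction and Remark 34 of [14] leave open whether the weak SSC passes to these problems, and propose a strong SSC as a remedy. It is also natural to ask whether (2) is sharp. Indeed, for ordinary differential equations with regular first order state constraints, Euler's method has order one in $L^2$ under a coercivity condition [8].

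We settle these questions for uniform time grids and quasi-uniform meshes. The Slater condition and the weak SSC hold in each of the following results.

* **Theorem 15, the main result.** There is a problem with smooth data and a smooth solution, which satisfies even the strong SSC for one strictly complementary multiplier among many, such that every nearby discrete local solution obeys
$$\|\bar q-\bar q_{kh}\|^2_{L^2(I,\mathbb R^m)}\ge c\,(k+h^2).$$
The same bound holds for the states. For small $k$, no nearby semidiscrete local solution is strict. Along a suitable sequence of meshes, no choice of nearby $\bar q_{kh}$ converges as $h\to0$ with $k$ fixed.
* **Theorem 18.** There is a problem with smooth data and a unique multiplier, which is not strictly complementary, for which (3) fails. On suitable meshes with $h$ of order $k^{3/2}$, all nearby local solutions satisfy $\|\bar q_k-\bar q_{kh}\|_{L^2(I,\mathbb R^m)}\ge ch^{2/3}$.
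* **Theorem 11.** If the multiplier is unique and strictly complementary, then (3) holds. By the two examples, neither hypothesis can be omitted.

The underlying mechanisms are known in finite dimensions. The first example is modelled on

$$\min\ s+|x|^2\quad\text{subject to}\quad s\ge0,\quad s\ge\varepsilon-2|x|^2,\qquad (s,x)\in\mathbb R\times\mathbb R^2,$$

whose solutions for $\varepsilon>0$ form the circle $s=0$, $|x|^2=\varepsilon/2$. Examples of this kind go back to Gauvin and Tolle [11]; see also [3, Chapter 4]. The role of weakly active constraints and of the whole multiplier set was clarified by Kojima [13] and Robinson [20], and the proof of Theorem 11 adapts the standard compactness argument of that theory. Related stability results are available for state constrained ordinary differential equations [2, 15] and for control constrained elliptic problems [10]. In semi-infinite elliptic control, a loss of order arises from a different source, the spatial discretization of the constraint points [18].

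In perturbation theory one may choose the perturbation. Here the data are fixed, and the perturbation is the error of the scheme itself. Our contribution is to show that this error triggers the instabilities, for every small time step and every nearby local solution. We are not aware of an earlier lower bound matching (2) for this class of problems.

Sections 2 and 3 introduce the continuous and discrete problems. Section 4 analyzes a class of state equations on a disc. The three theorems are proved in Section 5.

## 2. Assumptions and analytic setting

Let $V=H_0^1(\Omega)$, $H=L^2(\Omega)$ and $Q=L^2(I,\mathbb R^m)$. Inner products and norms carry no index in $H$, the index $I$ in $L^2(I,H)$, and the index $Q$ in $Q$. The letters $c,C$ denote positive constants independent of $k$ and $h$. We work under the hypotheses of [14].

**Assumption 1.** *The domain $\Omega$ is bounded, convex and of class $C^2$. We have $\alpha>0$, $q_{\min}<q_{\max}$, $g_i,\omega\in L^\infty(\Omega)$, $u_d\in L^2(I,H)$ and $u_0\in V\cap H^2(\Omega)$. The function $d$ is measurable in $(t,x)$ and $C^2$ in $u$, with $\partial_ud\ge0$. Uniformly in $(t,x)$, the functions $d,\partial_ud,\partial_u^2d$ are bounded at $u=0$ and Lipschitz in $u$ on bounded sets.*

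Let $Q_{\rm ad}$ be the set of controls satisfying the box constraints, and let $S(q)$ solve (1b). With $j(q)=J(q,S(q))$ and $G(q)(t)=(S(q)(t),\omega)$, problem (1) becomes

$$\min j(q)\quad\text{subject to}\quad q\in Q_{\rm ad},\quad G(q)\le0. \tag{$\mathbb P$}$$

Local solutions are understood in the norm of $Q$. By $B_r$ we denote the closed ball of radius $r$ in $Q$ around a reference control $\bar q$.

### 2.1. Optimality conditions

A feasible $\bar q$ satisfies the *Slater condition* if

$$G(\bar q)+G'(\bar q)(q_\gamma-\bar q)\le-\gamma\quad\text{on }\bar I \tag{4}$$

for some $q_\gamma\in Q_{\rm ad}$ and $\gamma>0$. Put $\mathcal L(q,\mu)=j(q)+\langle\mu,G(q)\rangle$. Derivatives of $\mathcal L$ refer to $q$, and $\nabla\mathcal L$ is the gradient in $Q$. A *multiplier* at $\bar q$ is a nonnegative measure $\mu$, supported in the active set $\{G(\bar q)=0\}$, such that

$$\mathcal L'(\bar q,\mu)(q-\bar q)\ge0\qquad\forall q\in Q_{\rm ad}. \tag{5}$$

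The *critical cone* consists of all $p\in Q$ with the following properties:

* $p_i\ge0$ where $\bar q_i=q_{\min,i}$, and $p_i\le0$ where $\bar q_i=q_{\max,i}$;
* $p_i\,\nabla_i\mathcal L(\bar q,\mu)=0$ almost everywhere;
* $G'(\bar q)p\le0$ on the active set, and $\langle\mu,G'(\bar q)p\rangle=0$.

**Definition 2.** *Let $\mu$ be a multiplier at $\bar q$. The weak SSC holds if $\mathcal L''(\bar q,\mu)p^2>0$ for every critical $p\ne0$. The strong SSC holds if $\mathcal L''(\bar q,\mu)p^2\ge c\|p\|_Q^2$ for all $p\in Q$. The multiplier is strictly complementary if its support is the whole active set and $\nabla_i\mathcal L(\bar q,\mu)\neq0$ almost everywhere on the set where $\bar q_i$ is at a bound.*

The weak SSC implies $j(q)\ge j(\bar q)+c\|q-\bar q\|_Q^2$ for all feasible $q$ near $\bar q$; see [14, Theorem 15].

## 3. Discretization

Let $k=T/N$, $t_n=nk$ and $I_n=(t_{n-1},t_n]$. A *regular family* of meshes is a quasi-uniform, shape regular family of triangulations of polygons $\Omega_h$ whose boundary vertices lie on $\partial\Omega$. Let $V_h\subset V$ be the space of linear finite elements, extended by zero outside $\Omega_h$. We use the standard approximation and inverse estimates for $V_h$, the $L^2$-projection $\Pi_h$ and the Ritz projection $R_h$; see [21].

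We write $\sigma=(k,h)$ and allow $h=0$, with $V_0=V$. The index $k$ alone denotes this semidiscrete case. The discrete state $u_\sigma=S_\sigma(q)$ starts from $\Pi_hu_0$ and equals $u_n\in V_h$ on $I_n$, where

$$(u_n-u_{n-1},\varphi)+k(\nabla u_n,\nabla\varphi)=\int_{I_n}\big(q\cdot g-d(t,\cdot,u_n),\varphi\big)\,dt\qquad\forall\varphi\in V_h. \tag{6}$$

Replacing $S$ by $S_\sigma$ defines $j_\sigma$, $G_\sigma$, $\mathcal L_\sigma$ and the problem $(\mathbb P_\sigma)$. As in [14], the control is not discretized.

Discrete multipliers are measures on $\{t_1,\dots,t_N\}$, and $|\mu|$ denotes the total mass. We have $\nabla_i\mathcal L_\sigma(q,\mu)=\alpha q_i+(z_\sigma,g_i)$, where $z_{N+1}=0$ and

$$(z_n-z_{n+1},\varphi)+k(\nabla z_n,\nabla\varphi)=\int_{I_n}\big(u_n-u_d-\partial_ud(u_n)z_n,\varphi\big)\,dt+\mu(\{t_n\})(\omega,\varphi). \tag{7}$$

We quote the following facts from [14, Sections 2 and 3, and Theorem 24].

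**Proposition 3.** *The maps $S$ and $S_\sigma$ are of class $C^2$ on $L^\infty(I,\mathbb R^m)$, and their derivatives solve the differentiated equations. Uniformly in $q\in Q_{\rm ad}$, the states are bounded in $L^\infty(I\times\Omega)$ and*
$$\|S_k(q)-S_{kh}(q)\|_{L^\infty(I,H)}\le Ch^2\ell_k.$$

**Lemma 4.** *The first two derivatives of $S_\sigma$ are uniformly bounded on $Q_{\rm ad}$, as maps from $Q$ and $Q\times Q$ to $L^\infty(I,V)$. Let $\sigma\to0$, let $q_\sigma\rightharpoonup q$ in $Q_{\rm ad}$, and let $p_\sigma\rightharpoonup p$ and $\tilde p_\sigma\rightharpoonup\tilde p$ in $Q$. Then*
$$S_\sigma(q_\sigma)\to S(q),\qquad S_\sigma'(q_\sigma)p_\sigma\to S'(q)p,\qquad S_\sigma''(q_\sigma)[p_\sigma,\tilde p_\sigma]\to S''(q)[p,\tilde p]$$
*in $H$, uniformly on $(0,T]$.*

*Proof.* Let $v_n$ solve the discrete heat equation with source $f$. Testing with $(v_n-v_{n-1})/k$ gives

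$$\max_n\|\nabla v_n\|^2+k^{-1}\sum_n\|v_n-v_{n-1}\|^2\le C\big(\|\nabla v_0\|^2+\|f\|_I^2\big). \tag{8}$$

For bounded data, the piecewise linear interpolants in time are thus bounded in $L^\infty(I,V)\cap H^1(I,H)$. They are relatively compact in $C(\bar I,H)$ and differ from the piecewise constant functions by $O(k^{1/2})$.

We apply this in turn to the state $u$, the first derivatives $v,\tilde v$ and the second derivative $w$. The sources are $q\cdot g-d(u)$, $p\cdot g-\partial_ud(u)v$ and $-\partial_ud(u)w-\partial_u^2d(u)v\tilde v$. They are bounded in $L^2(I,H)$ by Proposition 3, the basic energy estimate and $V\hookrightarrow L^4(\Omega)$. Every limit solves the corresponding continuous equation, whose solution is unique. ∎

**Lemma 5.** *Let $\bar q$ satisfy (4). There is $r_0>0$ such that the following holds for small $\sigma$.*

(i) *If $q\in Q_{\rm ad}\cap B_{r_0}$ and $G_\sigma(q)\le\eta$ with $\eta>0$ small, then $q$ is within distance $C\eta$ of a control feasible for $(\mathbb P_\sigma)$.*

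(ii) *Every local solution $q_\sigma\in B_{r_0}$ of $(\mathbb P_\sigma)$ has a multiplier $\mu_\sigma$, and $|\mu_\sigma|\le C$. If $\sigma\to0$ and $q_\sigma\to\bar q$, a subsequence of $\mu_\sigma$ converges weakly-$\ast$ to a multiplier $\mu$ at $\bar q$. Along it, $\nabla\mathcal L_\sigma(q_\sigma,\mu_\sigma)\to\nabla\mathcal L(\bar q,\mu)$ in $Q$, and*
$$\mathcal L_\sigma''(\tilde q_\sigma,\mu_\sigma)[p_\sigma,\tilde p_\sigma]-\alpha(p_\sigma,\tilde p_\sigma)_Q\to\mathcal L''(\bar q,\mu)[p,\tilde p]-\alpha(p,\tilde p)_Q \tag{9}$$
*whenever $\tilde q_\sigma\to\bar q$ in $Q_{\rm ad}$, $p_\sigma\rightharpoonup p$ and $\tilde p_\sigma\rightharpoonup\tilde p$.*

(iii) *If $\bar q$ is the only minimizer of $(\mathbb P)$ restricted to some $B_r$, then $(\mathbb P_\sigma)$ restricted to $B_r$ has minimizers, and they converge to $\bar q$.*

*Proof.* By Lemma 4, $G_\sigma(q)+G_\sigma'(q)(q_\gamma-q)\le-\gamma/2$ for small $\sigma$ and admissible $q$ near $\bar q$. In the situation of (i), it follows that
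$$G_\sigma\big(q+s(q_\gamma-q)\big)\le\eta-s\gamma/2+Cs^2\le0\qquad\text{for } s=4\eta/\gamma.$$

The same Slater inequality gives the existence of multipliers. Inserting $q_\gamma$ in the discrete form of (5) yields $\gamma|\mu_\sigma|\le C$. The limits in (ii) follow from Lemma 4. The gradients converge strongly because they converge against every weakly convergent sequence.

For (iii), part (i) provides feasible controls tending to $\bar q$. Minimizers exist because $S_\sigma(q)$ depends only on finitely many integrals of $q$. By Lemma 4, each weak limit of minimizers is feasible and has cost at most $j(\bar q)$, so it equals $\bar q$. The costs converge, hence so do the norms. ∎

An *approximating sequence* consists of parameters $\sigma\to0$ and local solutions $q_\sigma\to\bar q$ of $(\mathbb P_\sigma)$. A property that holds eventually along every approximating sequence holds for all local solutions in some ball $B_r$, for all small $\sigma$. We use this observation without further comment.

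## 4. The state equation

Both examples belong to the following class. Let $T=3$ and $\alpha=1$. Let $\Omega$ be the disc centered at the origin with first Dirichlet eigenvalue $\lambda_0=1/16$, and let $\phi_0>0$ be the normalized eigenfunction. The second eigenvalue $\lambda_0+\kappa$ has orthonormal eigenfunctions $\phi_1,\phi_2$, equal to $x_1,x_2$ times a common radial function. Put

$$E(t)=\sqrt{1+t},\qquad a=\frac{E'}{E}=\frac1{2(1+t)},\qquad \rho(s)=\frac{1-\cos\Lambda s}{\Lambda^2},\quad\Lambda\ge1.$$

Fix nonzero, nonnegative functions $b\in C_c^\infty(1,2)$ and $\chi\in C_c^\infty(9/4,5/2)$, with $\chi\le1/16$.

Given smooth functions $\bar y,Z_0$ on $\bar I$, a smooth control $\bar q$ and a number $D\ge0$, set $Z=Z_0+Db$ and

$$\begin{aligned}
&\bar u=\bar y\phi_0,\qquad u_0=\bar u(0),\qquad u_d=\bar u+EZ'\phi_0,\\
&d(t,x,u)=(a-\lambda_0)u+\chi\,\rho(u-\bar u)-(\bar y'+a\bar y)\phi_0+\bar q\cdot g.
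\end{aligned} \tag{10}$$

Since $a\ge1/8$ and $|\rho'|\le1$, Assumption 1 holds. Moreover $S(\bar q)=\bar u$. The state equation does not depend on $D$.

Let $w$ solve the equation linearized at $\bar u$, with source $f$ and $w(0)=0$. Testing with $\phi_0$ and integrating by parts gives

$$E(t)(w(t),\phi_0)=\int_0^tE\,(f,\phi_0)\,ds,\qquad(\bar u-u_d,w)_I=\int_IE\,\big(Z-Z(3)\big)(f,\phi_0)\,dt. \tag{11}$$

With $v_p=S'(\bar q)p$, the source of $S''(\bar q)p^2$ is $-\chi v_p^2$. The second derivatives below will therefore have the form

$$\mathcal H_s(p)=\|p\|_Q^2+\|v_p\|_I^2-s\,\mathcal K(p),\qquad\mathcal K(p)=\int_I\chi E\,(v_p^2,\phi_0)\,dt. \tag{12}$$

If $\psi$ is an eigenfunction with eigenvalue $\lambda_0+\kappa'$, the source $p(t)\psi$ produces the linearized state $y(t)\psi$, where

$$y'+(a+\kappa')y=p,\qquad y(0)=0. \tag{13}$$

Consider a scalar control acting through $\phi_1$ or $\phi_2$. An element $p$ of the kernel of $\mathcal H_s$ satisfies (13) with $\kappa'=\kappa$, together with the adjoint equation
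$$p'=(a+\kappa)p+\big(1-s(\phi_1^2,\phi_0)\chi E\big)y.$$
Hence $(y,p)$ is a multiple of the solution $(Y_s,P_s)$ with initial value $(0,1)$. On $(0,2]$ this system is cooperative and independent of $s$. There, $Y_s$ is a fixed positive function.

### 4.1. The error equation

Let $(\lambda_0+\delta_h,\phi_{0,h})$ be the first eigenpair of the Laplacian in $V_h$, with $\|\phi_{0,h}\|=1$ and $(\phi_{0,h},\phi_0)\ge0$. For every regular family,

$$ch^2\le\delta_h\le Ch^2,\qquad\|\phi_{0,h}-\phi_0\|\le Ch^2,\qquad\|\phi_{0,h}\|_{L^\infty(\Omega)}\le C. \tag{14}$$

The upper bounds follow from [1] and an inverse estimate. For the lower bound, all boundary edges have length at least $ch$, so $|\Omega\setminus\Omega_h|\ge ch^2$. The Faber–Krahn inequality then gives $\lambda_0+\delta_h\ge\lambda_0|\Omega|/|\Omega_h|\ge\lambda_0+ch^2$. Note also that
$$(\phi_0,\phi_{0,h})=1-\tfrac12\|\phi_0-\phi_{0,h}\|^2=1+O(h^4).$$

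Write $a_n=\int_{I_n}a\,dt$, $\bar y_n=\bar y(t_n)$ and $w_n=u_n-\bar y_n\phi_{0,h}$. Then $\|w_0\|\le Ch^2$, and (6) becomes

$$(w_n-w_{n-1},\varphi)+k(\nabla w_n,\nabla\varphi)+(a_n-k\lambda_0)(w_n,\varphi)=(r_n\phi_{0,h}+f_n,\varphi), \tag{15}$$

where

$$\begin{aligned}
r_n&=\int_{I_n}a(\bar y-\bar y_n)\,dt-k\delta_h\bar y_n=-\tfrac{k^2}2(a\bar y')(t_n)-k\delta_h\bar y_n+O(k^3),\\
f_n&=\int_{I_n}\Big((q-\bar q)\cdot g+(\bar y'+a\bar y)(\phi_0-\phi_{0,h})-\chi\rho(u_n-\bar u)\Big)dt.
\end{aligned}$$

Set $e_n=(w_n,\phi_{0,h})$ and $E_n=\prod_{i=1}^n(1+a_i+k\delta_h)=E(t_n)+O(k+h^2)$. Testing (15) with $\phi_{0,h}$ yields

$$E_ne_n-E_{n-1}e_{n-1}=E_{n-1}\big(r_n+(f_n,\phi_{0,h})\big). \tag{16}$$

**Lemma 6.** *Let $\sigma\to0$, $q_\sigma\to\bar q$ in $Q_{\rm ad}$, and $|\mu_\sigma|\le C$. Suppose that $\omega=\phi_0$ or $|\mu_\sigma|\to0$. Then $\max_n|(z_n,\psi)|\to0$ for every $\psi\in H$ orthogonal to $\phi_0$.*

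*Proof.* Testing (7) with $z_n$ bounds $z_\sigma$ in $L^\infty(I,H)\cap L^2(I,V)$. Let $\perp$ denote the component orthogonal to $\phi_{0,h}$. Testing with $z_n^\perp$ gives
$$\max_n\|z_n^\perp\|\le\int_I\Big(\|(u_\sigma-u_d)^\perp\|+\|\rho'(u_\sigma-\bar u)\|_{L^4}\|z_\sigma\|_{L^4}\Big)dt+|\mu_\sigma|\,\|\omega^\perp\|.$$
The functions $\bar u$ and $u_d$ are multiples of $\phi_0$, and $|\rho'(s)|\le\min\{1,|s|\}$. So the right side tends to zero by Lemma 4 and (14). Finally, $(\phi_{0,h},\psi)\to0$. ∎

### 4.2. The effect of the spatial mesh

The cost splits as $j_\sigma=j_\sigma^0+D\,\Xi_\sigma+\text{const}$, where $j_\sigma^0$ belongs to $D=0$ and
$$\Xi_\sigma(q)=-\int_IEb'\,(S_\sigma(q),\phi_0)\,dt.$$
For small $k$ the functional $\Xi_\sigma$ is affine, because the nonlinearity acts only after the support of $b$.

**Lemma 7.** *Suppose that $\omega=\phi_0$ or $\mu=0$. For small $k$, $q\in Q_{\rm ad}$ and $p\in Q$, we have $|(\Xi_{kh}'-\Xi_k')p|\le Ch^2\|p\|_Q$ and*
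$$\big|(\mathcal L_{kh}-\mathcal L_k)'(q,\mu)p-D(\Xi_{kh}'-\Xi_k')p\big|\le C_1(1+|\mu|)h^2\|p\|_Q, \tag{17}$$
*where $C_1$ is independent of $D$.*

*Proof.* We need $L^2$-estimates without a logarithm, as in [17, 19]. Let $v^k$ and $v^{kh}$ solve the semidiscrete and the discrete heat equation, with sources $f^k,f^{kh}$ and initial values $v_0,\Pi_hv_0$. Suppose that $\|f^k-f^{kh}\|\le C\|v^k-v^{kh}\|+F(t)$. With the discrete Laplacian $-A_h$, the difference $\eta_n=\Pi_hv_n^k-v_n^{kh}$ satisfies
$$\eta_n-\eta_{n-1}+kA_h\eta_n=kA_h(\Pi_h-R_h)v^k_n+\Pi_h\int_{I_n}(f^k-f^{kh})\,dt.$$
Test with $A_h^{-1}\eta_n$, and apply the inequalities of Young and Gronwall. This gives
$$\|v^k-v^{kh}\|_I\le Ch^2\|v^k\|_{L^2(I,H^2(\Omega))}+C\|F\|_{L^2(I)}.$$
The $H^2$-norm is controlled by (8) and elliptic regularity.

For the states we take $F=0$ and obtain $\|u_k-u_{kh}\|_I\le Ch^2$. For the derivatives $v_k=S_k'(q)p$ and $v_{kh}=S_{kh}'(q)p$ we take $F=C\|u_k-u_{kh}\|\,\|v_k\|_{L^\infty}$. The maximum principle gives $\|v_k\|_{L^\infty}\le C\|p\|_Q$. Hence $v_k-v_{kh}$ and the difference of their sources have $\|\cdot\|_I$-norm at most $Ch^2\|p\|_Q$.

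Now test the equation for $v_k$ with $\phi_0$ and that for $v_{kh}$ with $\phi_{0,h}$. Subtracting, summing over the time steps and using (14), we find
$$\sup_t|(v_k-v_{kh},\phi_0)|\le Ch^2\|p\|_Q.$$
These bounds, inserted into the derivatives of $j^0_\sigma$, $\Xi_\sigma$ and $G_\sigma$, prove the lemma. ∎

**Lemma 8.** *Let a scalar control $p$ act through an eigenfunction $\psi$ with eigenvalue $\lambda_0+\kappa'>\lambda_0$, and let $y$ solve (13). Then $\Xi_k'p=0$ and, as $\sigma\to0$,*
$$\Xi_{kh}'p=\kappa'(\psi,\phi_{0,h})\int_IEb\,y\,dt+o(h^2)\|p\|_{L^2(I)}.$$

*Proof.* For $t\le2$, the semidiscrete response is a multiple of $\psi$, so $\Xi_k'p=0$. Let $\|p\|_{L^2(I)}=1$ and $\hat y(t)=E(t)^{-1}\int_0^tEp\,ds$. By Lemma 4, the discrete response is $v_\sigma=y\psi+o(1)$ in $H$, uniformly in $t\le2$ and in $p$. Together with (14) and the linear form of (16), this gives
$$(v_\sigma,\phi_0-\phi_{0,h})=-(\psi,\phi_{0,h})y+o(h^2),\qquad(v_\sigma,\phi_{0,h})=(\psi,\phi_{0,h})\hat y+o(h^2).$$
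Since $(E(\hat y-y))'=\kappa'Ey$, an integration by parts completes the proof. ∎

The vector $m_h=\big((\phi_1,\phi_{0,h}),(\phi_2,\phi_{0,h})\big)$ thus measures the asymmetry of a mesh. It rotates with the mesh.

**Lemma 9.** *There is a regular family $\mathcal T_h^*$, with mesh sizes $h_l$ of order $1/l$, such that $m_h=(|m_h|,0)$ and $|m_h|\ge ch^2$.*

*Proof.* The continuous and discrete eigenvalue equations give
$$(\lambda_0+\kappa)(\phi_1,\phi_{0,h})=(\nabla R_h\phi_1,\nabla\phi_{0,h})=(\lambda_0+\delta_h)(R_h\phi_1,\phi_{0,h}).$$
By (14) and Galerkin orthogonality, it follows that

$$\kappa(\phi_1,\phi_{0,h})=-\lambda_0(\phi_1-R_h\phi_1,\phi_0)+O(h^4)=-\big(\nabla(\phi_1-R_h\phi_1),\nabla(\phi_0-R_h\phi_0)\big)+O(h^4). \tag{18}$$

Let $R$ be the radius of $\Omega$. Fix an integer $M$, and put $n=2Ml+1$ and $\hat h=R/n$. In the interior, use the usual ring mesh with $6i$ equidistant vertices on the circle of radius $i\hat h$, for $1\le i\le n-1$. Project the vertices of the last ring radially onto $\partial\Omega$. Keep all of them on the left half circle, and every $M$-th one on the right half circle.

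The outer layer then consists of cells with one boundary edge, two radial edges, and either one or $M$ inner edges. After scaling by $1/\hat h$, these cells tend to rectangles of height $1$ and width $\pi/3$ or $M\pi/3$. Triangulate each cell by a fan from one of its two boundary vertices. For fixed $M$ and large $l$, the resulting family is regular.

We split the last inner product in (18). Since $R_h$ also minimizes the gradient error over $\Omega_h$, comparison with the nodal interpolants bounds the integral over $\Omega_h$ by $C\hat h^2+C_M\hat h^3$. Here $C$ is independent of $M$.

On $\Omega\setminus\Omega_h$ the integrand is $\nabla\phi_1\cdot\nabla\phi_0$, whose boundary trace is a nonzero multiple of $x_1$. The circular segment over an edge of length $s$ has area $(1+o(1))s^3/(12R)$. The integral over $\Omega\setminus\Omega_h$ is therefore $\gamma_*(M^2-1)\hat h^2+o(\hat h^2)$, where $\gamma_*\ne0$ is independent of $M$.

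For large fixed $M$ this term dominates, so $|m_h|\ge ch^2$. A rotation of each mesh gives $m_h$ the required direction. ∎

## 5. Convergence analysis

### 5.1. A unique and strictly complementary multiplier

In this subsection the data are general, subject to Assumption 1. Local solutions $\bar q_k\to\bar q$ have *uniform quadratic growth* if there are $\delta,r>0$ such that, for all small $k$,

$$j_k(q)\ge j_k(\bar q_k)+\delta\|q-\bar q_k\|_Q^2\qquad\text{for all } q\in B_r \text{ feasible for }(\mathbb P_k). \tag{19}$$

The next implication is indicated in [14, Remark 34]. Its proof is the two-way feasibility argument of [9, 14].

**Proposition 10.** *Assume (4) and (19), and fix a regular family. If $k$ and $h^2\ell_k$ are small, then $(\mathbb P_{kh})$ has a local solution satisfying (3).*

*Proof.* We may assume $r\le r_0$. Put $\eta=h^2\ell_k$. By Proposition 3 and Lemma 5(i), some $\tilde q$ feasible for $(\mathbb P_{kh})$ lies within $C\eta$ of $\bar q_k$. Let $\bar q_{kh}$ minimize $(\mathbb P_{kh})$ restricted to $B_{r/2}$. In the same way, some $\hat q$ feasible for $(\mathbb P_k)$ lies within $C\eta$ of $\bar q_{kh}$. Then
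$$\delta\|\hat q-\bar q_k\|_Q^2\le j_k(\hat q)-j_k(\bar q_k)\le j_{kh}(\bar q_{kh})-j_{kh}(\tilde q)+C\eta\le C\eta.$$
This proves (3). In particular $\bar q_{kh}$ lies in the interior of $B_{r/2}$, so it is a local solution. ∎

**Theorem 11.** *Let $\bar q$ satisfy the Slater condition and the weak SSC. Suppose that its multiplier is unique and strictly complementary. Then there are local solutions $\bar q_k\to\bar q$ with uniform quadratic growth, and (3) holds in the sense of Proposition 10.*

*Proof.* Lemma 5 provides local solutions $\bar q_k\to\bar q$, with multipliers $\mu_k$ converging to the unique multiplier $\mu$. Suppose (19) fails. Then, along a sequence $k\to0$, there are feasible $q_k\to\bar q$ with $s_k=\|q_k-\bar q_k\|_Q>0$ and $j_k(q_k)-j_k(\bar q_k)\le o(s_k^2)$. We may assume $p_k=(q_k-\bar q_k)/s_k\rightharpoonup p$. Taylor's formula gives
$$s_k\mathcal L_k'(\bar q_k,\mu_k)p_k-\langle\mu_k,G_k(q_k)\rangle+\tfrac12s_k^2\mathcal L_k''(\tilde q_k,\mu_k)p_k^2\le o(s_k^2)$$
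with intermediate points $\tilde q_k$.

The first two terms are integrals of nonnegative functions, so both are $O(s_k^2)$. On the support of $\mu_k$ we have $G_k(q_k)=s_kG_k'(\bar q_k)p_k+O(s_k^2)$. Hence
$$\sum_i\int_I|\nabla_i\mathcal L_k(\bar q_k,\mu_k)|\,|p_{k,i}|\,dt+\int|G_k'(\bar q_k)p_k|\,d\mu_k=O(s_k).$$
In the limit, $p_i\nabla_i\mathcal L(\bar q,\mu)=0$, and $G'(\bar q)p=0$ on the support of $\mu$. By strict complementarity, $p$ is critical.

Dropping the two nonnegative terms and using (9), we obtain
$$\alpha(1-\|p\|_Q^2)+\mathcal L''(\bar q,\mu)p^2\le0.$$
This is impossible for $p=0$. For $p\ne0$ it contradicts the weak SSC. ∎

### 5.2. Nonunique multipliers and sharpness of the order

In the class (10), take $\Lambda=1$ and three controls $q=(q_0,q_1,q_2)$. Write $q^\perp=(0,q_1,q_2)$. Set
$$g=(\phi_0,\phi_1,\phi_2),\qquad\omega=\phi_0,\qquad0\le q_0\le1,\quad|q_1|,|q_2|\le1,\qquad\bar y(t)=(t-2)^2(t-3).$$
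Fix $A>0$ so large that $\mathcal H_A(p^*)<0$ for the constant control $p^*=(0,1,0)$. Choose a smooth $Z_0$, vanishing to infinite order at $t=1$, with
$$-1<EZ_0<0\ \text{ on }[0,1),\qquad Z_0>0\ \text{ on }(1,2),\qquad Z_0=A\ \text{ on }[2,3].$$
Finally, let $\bar q=(\max\{0,-EZ_0\},0,0)$. The number $D$ will be fixed in Proposition 14.

The data $d,u_0,u_d,\omega$ are radial. Hence $j_k$ and $G_k$ are invariant under rotations of $(q_1,q_2)$.

**Lemma 12.** *The control $\bar q$ is the unique global solution of $(\mathbb P)$ and satisfies the Slater condition. Its multipliers are*
$$\mu_\theta=A\big(\theta E(2)\delta_{\{2\}}+(1-\theta)E(3)\delta_{\{3\}}\big),\qquad0\le\theta\le1,$$
*and $\mathcal L''(\bar q,\mu_\theta)=\mathcal H_{(1-\theta)A}$. For $\theta<1$ close to $1$, the multiplier $\mu_\theta$ is strictly complementary and the strong SSC holds.*

*Proof.* Since $G(\bar q)=\bar y$, the active set is $\{2,3\}$. For $q_\gamma=0$, the left side of (4) is $\bar y-E^{-1}\int_0^tE\bar q_0\,ds$, which is negative on $\bar I$.

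The control bounds are inactive on $(0,1)$. By (11), the gradient of $\mathcal L$ vanishes there exactly for the measures $\mu_\theta$. For these,
$$\nabla\mathcal L(\bar q,\mu_\theta)=\big(\bar q_0+E(Z-\theta A\mathbf 1_{(2,3)}),\,0,\,0\big).$$
The first component is positive on $(1,2)$ and equals $(1-\theta)AE$ on $(2,3)$. This proves (5), and strict complementarity for $0<\theta<1$. The formula for $\mathcal L''$ also follows from (11). If $(1-\theta)A\chi E\phi_0\le1$, then $\mathcal L''(\bar q,\mu_\theta)p^2\ge\|p\|_Q^2$.

The state is affine in $q$ on $[0,2]$, and $u_d=\bar u$ on $[2,3]$. Therefore $\mathcal L(q,\mu_1)-\frac12\|S(q)-\bar u\|_I^2$ is quadratic in $q$, with the identity as Hessian. For every feasible $q$ we conclude
$$j(q)\ge\mathcal L(q,\mu_1)\ge j(\bar q)+\tfrac12\|q-\bar q\|_Q^2.\qquad∎$$

**Proposition 13.** *Fix $D\ge0$ and a regular family, and allow $h=0$. There is $c>0$ such that, eventually along every approximating sequence,*
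$$\|q_\sigma^\perp\|_Q^2\ge c(k+h^2),\qquad\|S_\sigma(q_\sigma)-\bar u\|_I^2\ge c(k+h^2).$$
*Moreover, $q_\sigma^\perp\to0$ uniformly on $I$.*

*Proof.* Write $q=q_\sigma$ and $\varepsilon=k+h^2$. For $i=1,2$, the control $q_i$ is the projection of $-(z_\sigma,\phi_i)$ onto $[-1,1]$. So the last assertion follows from Lemma 6.

By Lemma 4, $\max_n\|w_n\|\to0$. With (14), this gives

$$G_n:=G_\sigma(q)(t_n)=\bar y_n(\phi_{0,h},\phi_0)+(w_n,\phi_0)=\bar y_n+e_n+o(\varepsilon). \tag{20}$$

*Step 1: some node other than $t_N=3$ is active.* Suppose this fails along a subsequence. The multipliers are then supported at $t=3$, and they converge to $\mu_0$ by Lemmas 5 and 12. In particular the last constraint is active.

Choose $\eta>0$ with $2\eta\le\bar q_0\le1-2\eta$ on $[0,1/2]$. Let $p_\sigma=(\mathbf 1_{F_\sigma},0,0)$, where $F_\sigma=\{t<1/2:\eta\le q_0(t)\le1-\eta\}$. Then $p_\sigma\to(\mathbf 1_{(0,1/2)},0,0)$ in $Q$. At $t=3$, the value of $G_\sigma'(q)p_\sigma$ has a positive limit, while that of $G_\sigma'(q)p^*$ tends to zero.

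Restrict $(\mathbb P_\sigma)$ to the plane $q+\operatorname{span}\{p_\sigma,p^*\}$. Near $q$, this is a two-dimensional problem with one constraint, whose gradient is nonzero. Its tangent direction is $p^*+s_\sigma p_\sigma$ with $s_\sigma\to0$. The second order necessary condition gives
$$\mathcal L_\sigma''(q,\mu_\sigma)(p^*+s_\sigma p_\sigma)^2\ge0.$$
In the limit we get $\mathcal H_A(p^*)\ge0$, contrary to the choice of $A$.

*Step 2: this node tends to $2$.* Test (15) with $\Pi_h\phi_0$. By (14) and an inverse estimate,
$$|(\nabla w_n,\nabla\Pi_h\phi_0)|\le(\lambda_0+\delta_h)|e_n|+|(\nabla w_n,\nabla(\Pi_h\phi_0-\phi_{0,h}))|\le C\|w_n\|.$$
For $t>1$ we have $q_0-\bar q_0=q_0\ge0$. Also $(\phi_i,\Pi_h\phi_0)=O(h^2)$ for $i=1,2$. Hence $(w_n-w_{n-1},\phi_0)\ge-o(k)$ for $t_{n-1}\ge1$.

On $[11/4,3]$ the derivative $\bar y'=(t-2)(3t-8)$ is positive. So $G_n$ increases strictly there, and no node in $[11/4,3)$ is active. By (20), the active node $t_l\ne3$ from Step 1 must tend to $2$.

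*Step 3: the two discretization errors have the same sign.* We use $Ea=E'$ and $\bar y(2)=\bar y(3)=0$. An integration by parts gives
$$\sum_{n>l}E_{n-1}r_n=\frac k2\int_2^3E''\bar y\,dt-\delta_h\int_2^3E\bar y\,dt+o(\varepsilon)\ge c\varepsilon,$$
because $E''<0$, $\bar y<0$ on $(2,3)$, and $\delta_h\ge ch^2$.

Put $X=\int_{t_l}^3q_0\,dt\ge0$. We have $(\phi_0-\phi_{0,h},\phi_{0,h})=O(h^4)$, $|m_h|\le Ch^2$ and $|\rho(s)|\le s^2/2$. Consequently
$$\sum_{n>l}E_{n-1}(f_n,\phi_{0,h})\ge cX-o(\varepsilon)-C\int_{9/4}^3\|u_\sigma-\bar u\|^2dt.$$
Since $G_N\le0$ and $G_l=0$, relation (20) gives $e_N\le o(\varepsilon)$ and $e_l=|\bar y_l|+o(\varepsilon)$. Summing (16) over $n>l$, we arrive at

$$\varepsilon+X+|\bar y_l|\le C\int_{9/4}^3\|u_\sigma-\bar u\|^2dt. \tag{21}$$

This proves the bound for the state.

*Step 4: the bound for $q^\perp$.* The nonlinearity vanishes for $t\le t_l$. Testing (15) with $w_n-e_n\phi_{0,h}$ for $n\le l$ therefore gives
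$$\|w_l-e_l\phi_{0,h}\|\le C(h^2+\|q^\perp\|_Q).$$
On $I_n$ we have $\|u_\sigma-\bar u\|\le\|w_n\|+C\varepsilon$. Testing (15) with $w_n$ for $n>l$ and applying Gronwall's inequality, we find
$$\max_{n\ge l}\|w_n\|\le C\big(\varepsilon+X+|\bar y_l|+\|q^\perp\|_Q\big).$$
The right side of (21) is thus at most $C(\varepsilon+X+|\bar y_l|)^2+C\|q^\perp\|_Q^2$. The first term can be absorbed, since $\varepsilon+X+|\bar y_l|\to0$. ∎

Next we show that the mesh selects the direction of $(q_1,q_2)$. Let $\mathcal T_h^{**}$ be $\mathcal T_h^*$ rotated by $\pi/2$.

**Proposition 14.** *Let $D$ be sufficiently large. Eventually along every approximating sequence on $\mathcal T_h^*$, we have $\|q_{\sigma,2}\|_{L^2(I)}\le\frac12\|q_\sigma^\perp\|_Q$. On $\mathcal T_h^{**}$ the same bound holds for $q_{\sigma,1}$.*

*Proof.* It suffices to show that every approximating sequence has a subsequence with this property. Put $p_\sigma=q_\sigma^\perp/\|q_\sigma^\perp\|_Q$. We may assume that $p_\sigma\rightharpoonup p$ and that $\mu_\sigma$ converges to some $\mu_\theta$. Let $s=(1-\theta)A$.

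Consider a direction $\tilde p=(0,\tilde p_1,\tilde p_2)$. The bounds on $q_1,q_2$ are inactive, so $\mathcal L_\sigma'(q_\sigma,\mu_\sigma)\tilde p=0$. By rotational invariance, $\mathcal L_k'(q_\sigma-q_\sigma^\perp,\mu_\sigma)\tilde p=0$. Lemma 7 and Proposition 13 now yield
$$\Big|\int_0^1\mathcal L_\sigma''(q_\sigma-\tau q_\sigma^\perp,\mu_\sigma)[p_\sigma,\tilde p]\,d\tau\Big|\le\frac{Ch^2}{\|q_\sigma^\perp\|_Q}\|\tilde p\|_Q\le Ch\|\tilde p\|_Q.$$
By (9), $\mathcal H_s[p,\tilde p]=0$ for all such $\tilde p$. The choice $\tilde p=p_\sigma$ then gives $\|p\|_Q=1$, so $p_\sigma\to p$ strongly.

The two components decouple in $\mathcal H_s$, because $(\phi_1\phi_2,\phi_0)=0$. Hence $(p_1,p_2)=\xi P_s$ with $\xi\in\mathbb R^2$. The length $|\xi|=1/\|P_s\|_{L^2(I)}$ has a positive lower bound independent of $s\in[0,A]$ and of $D$.

Now take $\tilde p_\sigma=(0,-p_{\sigma,2},p_{\sigma,1})$, which is tangent to the rotation orbit of $q_\sigma$. Both $\mathcal L_k'(q_\sigma,\mu_\sigma)\tilde p_\sigma$ and $\mathcal L_\sigma'(q_\sigma,\mu_\sigma)\tilde p_\sigma$ vanish. Since $|\mu_\theta|\le2A$, estimate (17) and Lemma 8 give
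$$D\,\Big|\kappa\,m_h\cdot(-\xi_2,\xi_1)\int_IEb\,Y_s\,dt+o(h^2)\Big|\le C_1(2+2A)h^2.$$
The integral is a fixed positive number. On $\mathcal T_h^*$, Lemma 9 therefore implies $|\xi_2|\le C_2|\xi|/D$, with $C_2$ independent of $D$. On $\mathcal T_h^{**}$ the same holds for $\xi_1$. We fix $D\ge4C_2$. ∎

**Theorem 15.** *There is a problem (1) on a disc, with $m=3$ and $C^\infty$ data satisfying Assumption 1, whose unique global solution $\bar q$ is of class $C^\infty$. This solution satisfies the Slater condition, and the strong SSC with a strictly complementary multiplier. The multiplier is not unique. For every regular family there are $r,c>0$ such that the following holds for all small $k$ and $h\ge0$.*

(i) *Problem $(\mathbb P_\sigma)$ has global solutions, and all of them lie in $B_r$. Every local solution $q_\sigma\in B_r$ satisfies*
$$\|\bar q-q_\sigma\|_Q\ge c\,(k^{1/2}+h),\qquad\|\bar u-S_\sigma(q_\sigma)\|_I\ge c\,(k^{1/2}+h).$$

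(ii) *Every local solution of $(\mathbb P_k)$ in $B_r$ lies on a circle of feasible controls with equal cost, of radius at least $ck^{1/2}$. In particular, it is not isolated and satisfies no quadratic growth condition.*

(iii) *For the family formed by $\mathcal T_h^*$ and $\mathcal T_h^{**}$, any local solutions $q_{kh}^*,q_{kh}^{**}\in B_r$ on these two meshes satisfy*
$$\|q_{kh}^*-q_{kh}^{**}\|_Q\ge c\,(k^{1/2}+h).$$
*Thus, for fixed $k$, no choice of local solutions in $B_r$ converges along the meshes $\mathcal T^*_{h_l},\mathcal T^{**}_{h_l},\mathcal T^*_{h_{l+1}},\mathcal T^{**}_{h_{l+1}},\dots$. Estimate (3) fails on this family for every choice of $\bar q_k\to\bar q$ that is independent of the mesh.*

*Proof.* The properties of $\bar q$ are contained in Lemma 12. Part (i) follows from Proposition 13 and from Lemma 5(iii), applied to a ball containing $Q_{\rm ad}$.

For (ii), rotate $(q_1,q_2)$. This preserves $j_k$ and $G_k$. It also preserves the control bounds, since $q^\perp$ is uniformly small. The radius of the circle is $\|q^\perp\|_Q\ge ck^{1/2}$.

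For (iii), the roles of the two solutions are symmetric, so assume $\|(q_{kh}^*)^\perp\|_Q\ge\|(q_{kh}^{**})^\perp\|_Q$. By Proposition 14, their components with index $1$ differ in norm by at least $\frac{\sqrt3-1}2\|(q_{kh}^*)^\perp\|_Q$. Proposition 13 gives the stated bound. Hence any fixed control has distance at least $ck^{1/2}/2$ from one of the two solutions, however small $h$ is. ∎

### 5.3. A unique multiplier without strict complementarity

We now take $m=1$, $|q|\le1$ and $\bar q=0$ in (10), and we use the meshes $\mathcal T_h^*$. Let $\psi$ be a normalized eigenfunction that is odd in $x_1$ and has eigenvalue $\lambda_0+\tilde\kappa$ with $\tilde\kappa>\kappa$. The remaining data are chosen in three steps.

*The actuator.* Put $g=\phi_1+\nu\psi$. Let $1/A$ be the largest eigenvalue of the compact form $\mathcal K$ relative to $\mathcal H_0$. For $\nu=0$ this eigenvalue is simple, with eigenfunction $P_A$. It therefore stays simple for small $\nu$, and its normalized eigenfunction $P$ depends continuously on $\nu$.

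Thus $\mathcal H_A$ is nonnegative, has kernel $\mathbb RP$, and is coercive on the orthogonal complement of $P$. The function $P$ is smooth, being a component of a solution of a linear system of ordinary differential equations with smooth coefficients. Write $v_P=Y\phi_1+\nu\tilde Y\psi$. By Lemmas 8 and 9, and since $|(\psi,\phi_{0,h})|\le Ch^2$, we can fix $\nu>0$ so small that $Y\not\equiv0$ on $(0,1)$ and

$$\Xi_{kh}'P\ge c_2h^2\qquad\text{for small }\sigma. \tag{22}$$

*The constraint.* The functions $Y,\tilde Y$ are linearly independent on $(0,1)$. Indeed, $\tilde Y=sY$ would imply $(1-s)P=s(\tilde\kappa-\kappa)Y$ there, and (13) would then force $Y=0$. We can therefore choose distinct $\tau_+,\tau_-\in(0,1)$ and $\omega=\phi_0+\omega_1\phi_1+\omega_2\psi$ such that
$$(v_P(\tau_\pm),\omega)=\pm1.$$

Let $\bar y\le0$ be smooth, constant on $[1,3]$, and zero exactly at $\tau_\pm$. We also require that $\Gamma(t)=\int_0^tE'\bar y'\,ds$ satisfies

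$$\Gamma(\tau_\pm)>0,\qquad\Gamma(1)=0. \tag{23}$$

To achieve this, start with $-1\le\bar y\le0$, where $\bar y=-1$ at $t=0$ and on $[1,3]$. Then $\Gamma(t)=E'(t)(\bar y(t)+1)-\int_0^tE''(\bar y+1)\,ds$ is positive at $\tau_\pm$ and at $1$. Now subtract a suitable positive multiple of a smooth step function that increases inside $(\max\tau_\pm,1)$.

*The target.* Fix a smooth $Z_1$ with $Z_1=A$ on $[9/4,5/2]$ and $Z_1(3)=0$. Fix a nonzero $\tilde b\in C_c^\infty(5/2,3)$ with $\tilde b\ge0$, and put $Z_0=Z_1+\beta\tilde b$. The numbers $\beta$, $\Lambda$ and $D$ will be fixed in this order.

**Lemma 16.** *The control $\bar q=0$ satisfies the Slater condition and the weak SSC. The gradients of the two active constraints are linearly independent, and $\mu=0$ is the only multiplier.*

*Proof.* By (11), $j'(0)=0$ and $j''(0)=\mathcal H_A$. The gradient of $G(\cdot)(\tau)$ at $0$ is
$$t\mapsto\mathbf 1_{(0,\tau)}(t)\frac{E(t)}{E(\tau)}\big(\omega_1e^{-\kappa(\tau-t)}+\nu\omega_2e^{-\tilde\kappa(\tau-t)}\big),$$
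and its support is $[0,\tau]$. So the gradients at $\tau_+$ and $\tau_-$ are independent, and the multiplier is unique. A small multiple of a bounded $p$ with $(G'(0)p)(\tau_\pm)=-1$ is a Slater point. Finally, neither $P$ nor $-P$ is critical. ∎

Reflection in $x_1$ shows that $j_k$ is even. By Lemma 8, its derivatives do not depend on $D$. Since $d$ is smooth with bounded derivatives in $u$, the proof of Lemma 4 applies to derivatives of every order. Hence the derivatives of $j_k$ are uniformly bounded and converge to those of $j$.

**Lemma 17.** *For a suitable $\beta$ there are constants $c_3,C_3>0$, independent of $\Lambda$ and $D$, such that the following holds for $0\le h\le k\le k_0(\Lambda)$.*

(i) *$G_\sigma(0)\le-2c_3k$ at all nodes, and $G_\sigma(0)=O(k)$ at the nodes nearest to $\tau_\pm$.*

(ii) *$\|j_k''(0)-\mathcal H_A\|\le Ck$ and $|j_k''(0)P^2|\le Ck^2$.*

(iii) *$j_k''(0)q^2\ge-C_3k^2(q,P)_Q^2$ for all $q\in Q$.*

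*Proof.* Take $q=0$ and $h=0$. For $t_n\le2$ we have $w_n=e_n\phi_0$, and (16) gives
$$e_n=-\frac{k\,\Gamma(t_n)}{2E(t_n)}+O(k^2).$$
For $t_{n-1}\ge1$ the residual $r_n$ vanishes. By (23) and the maximum principle,

$$\|S_k(0)-\bar u\|_{L^\infty((2,3)\times\Omega)}\le Ck^2. \tag{24}$$

With Proposition 3 and $h\le k$, we obtain $G_\sigma(0)(t_n)=\bar y_n-k\Gamma(t_n)/(2E(t_n))+o(k)$ at all nodes. Now (23) implies (i).

For (ii), let $z_k$ be the adjoint state for $q=0$ and $\mu=0$. Then
$$j_k''(0)p^2=\|p\|_Q^2+\|v_k\|_I^2-\big(\chi\rho''(u_k-\bar u)v_k^2,z_k\big)_I.$$
By (24), replacing $u_k$ by $\bar u$ on $(2,3)$, here and in the equations for $v_k$ and $z_k$, causes an error $O(k^2)\|p\|_Q^2$. This bound is uniform in $\Lambda$ for $k\le1/\Lambda$.

After this replacement, $v_k=y_n\phi_1+\nu\tilde y_n\psi$ on $I_n$, where $y_n,\tilde y_n$ are the dG(0) approximations of (13). On the support of $\chi$, equation (7) gives $z_k=\zeta_n\phi_0$ with
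$$\zeta_n=-E_{n-1}\sum_{i\ge n}E_i^{-1}\int_{I_i}EZ_0'\,dt=AE(t_n)+O(k).$$
The approximations of (13) have $L^2(I)$-errors at most $Ck\|p\|_Q$. This proves the first estimate in (ii).

For $p=P$, all three scalar schemes have smooth data. Their nodal values thus have expansions $f(t_n)+kf_1(t_n)+O(k^2)$ with smooth $f,f_1$; see [12, Section II.8]. By the Euler–Maclaurin formula and $\mathcal H_A(P)=0$,
$$j_k''(0)P^2=(\gamma_0-\gamma_1\beta)k+O(k^2)$$
for some numbers $\gamma_0,\gamma_1$.

To compute $\gamma_1$, note that on $I_i$
$$\frac{E(t)}{E_i}=1+a(t)(t-t_i)+\frac k2\int_0^ta^2\,ds+O(k^2).$$
Since $a'=-2a^2$, it follows that
$$-\sum_iE_i^{-1}\int_{I_i}E\tilde b'\,dt=\frac k2\int_I(a^2-a')\tilde b\,dt+O(k^2)=\frac{3k}2\int_Ia^2\tilde b\,dt+O(k^2).$$
Hence $\gamma_1=\frac32\mathcal K(P)\int_Ia^2\tilde b\,dt>0$. The choice $\beta=\gamma_0/\gamma_1$ completes the proof of (ii).

For (iii), write $q=sP+\hat q$ with $\hat q$ orthogonal to $P$. By (ii),
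$$j_k''(0)q^2\ge-Ck^2s^2-Ck|s|\,\|\hat q\|_Q+c\|\hat q\|_Q^2\ge-C_3k^2s^2.\qquad∎$$

We have $\rho''(0)=1$, $\rho'''(0)=0$ and $\rho^{(4)}(0)=-\Lambda^2$. By (11),
$$j^{(4)}(0)P^4=\gamma_2+\Lambda^2A\int_I\chi E\,(v_P^4,\phi_0)\,dt,$$
where $\gamma_2$ is independent of $\Lambda$. We fix $\Lambda$, and then $D$, so that

$$j^{(4)}(0)P^4\ge6C_3/c_3^2,\qquad Dc_2\ge C_1+1. \tag{25}$$

**Theorem 18.** *There is a problem (1) on a disc, with $m=1$ and $C^\infty$ data satisfying Assumption 1, that has a local solution $\bar q$ with the following properties. The control bounds are inactive, the Slater condition and the weak SSC hold, and the multiplier is unique but not strictly complementary. For the meshes $\mathcal T_h^*$ there are $r,c,K>0$ such that, for small $k$ and $Kk^{3/2}\le h\le k$, both $(\mathbb P_k)$ and $(\mathbb P_{kh})$ have local solutions in $B_r$, and any two such solutions satisfy*
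$$\|\bar q_k-\bar q_{kh}\|_Q\ge ck.$$
*For $h$ of order $k^{3/2}$ in this range, the lower bound has order $h^{2/3}$. Thus (3) fails, and no local solutions $\bar q_k\to\bar q$ have uniform quadratic growth.*

*Proof.* Lemma 16 gives the properties of $\bar q$, and Lemma 5 gives the existence of local solutions. Consider an approximating sequence with $0\le h\le k$. Write $q=q_\sigma=sP+\hat q$ with $\hat q$ orthogonal to $P$, and $\mu=\mu_\sigma$. By Lemmas 5 and 6, $|\mu|\to0$ and the control bounds are inactive. Thus

$$j_\sigma'(q)p+\langle\mu,G_\sigma'(q)p\rangle=0\qquad\forall p\in Q. \tag{26}$$

*Step 1: a priori bounds.* Lemma 7, Lemma 17(ii) and the evenness of $j_k$ give

$$|j_\sigma'(q)p-\mathcal H_A[q,p]|\le C\big(k^2+k\|q\|_Q+\|q\|_Q^3\big)\|p\|_Q. \tag{27}$$

At every active node, Lemma 17(i) gives

$$G_\sigma'(q)q=-G_\sigma(0)+O(\|q\|_Q^2)\ge2c_3k-C\|q\|_Q^2. \tag{28}$$

Taking $p=q$ in (26), we obtain

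$$\|\hat q\|_Q^2+k|\mu|\le C\big(k^2\|q\|_Q+k\|q\|_Q^2+\|q\|_Q^4+|\mu|\,\|q\|_Q^2\big). \tag{29}$$

In particular $\|\hat q\|_Q=o(k+\|q\|_Q)$. Feasibility at the nodes nearest to $\tau_\pm$ yields $|s|\le Ck+C\|\hat q\|_Q+o(\|q\|_Q)$. Hence $\|q\|_Q\le Ck$.

Inserting this in (29) gives $|\mu|\le Ck^2$. Then (26) and (27) with $p=\hat q$ give $\|\hat q\|_Q\le Ck^2$.

*Step 2: semidiscrete solutions.* Let $h=0$. By (26) and (28), $j_k'(q)q\le0$. Since $j_k$ is even, Lemma 17(iii) and Step 1 imply
$$0\ge j_k''(0)q^2+\tfrac16j_k^{(4)}(0)q^4+o(k^4)\ge-C_3k^2s^2+\tfrac16\big(j^{(4)}(0)P^4\big)s^4+o(k^4).$$
By (25), $|s|\le(c_3+o(1))k$.

*Step 3: discrete solutions.* Let $h\ge Kk^{3/2}$. Lemma 17(ii) and Step 1 give
$$j_k'(q)P=s\,j_k''(0)P^2+j_k''(0)[\hat q,P]+O(k^3)=O(k^3),$$
with a constant independent of $K$. By (17), (22) and (25),
$$j_{kh}'(q)P\ge h^2-Ck^3>0$$
once $K$ is large. So (26) with $p=P$ shows that $G_\sigma'(q)P<0$ at some active node.

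Active nodes accumulate only at $\tau_\pm$. This node therefore tends to $\tau_-$, and $G_\sigma'(q)P=-1+o(1)$ there. Now (28) gives $s\le-(2c_3-o(1))k$.

Steps 2 and 3 prove the lower bound with $c=c_3/2$. For $h$ of order $k^{3/2}$ we have $h^2\ell_k=o(k^2)$, so (3) fails. The last assertion follows from Proposition 10. ∎

**Remark 19.** Theorem 15 shows that a strong SSC for a single multiplier does not restore (3). A strong SSC for every multiplier does, since the proof of Theorem 11 then applies to each limit of the discrete multipliers. In Theorem 18, estimate (3) fails even if $\bar q_k$ is allowed to depend on the mesh.

Both examples describe the worst case under the hypotheses of [14], and both use a nonlinearity depending on $(t,x)$. They do not exclude higher orders under further assumptions. We have not determined whether the logarithms in (2) are necessary, or whether $2/3$ is the worst exponent for a unique multiplier.
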